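# Finite-Sample Optimal Design for Generalized Linear Models via Random Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Designs for generalized linear models are chosen by their Fisher information, which describes estimation error only asymptotically. We show that in dimension $p$ this description can be made valid in finite samples at the cost of $O(p)$ extra runs. Given any fractional design of budget $k$ in a smooth model with bounded linear predictor, we construct a random, non-adaptive design of expected size $k+O(p)$. It admits an exactly unbiased estimator whose covariance is at most the inverse Fisher information of the fractional design, at every parameter value. The overhead is optimal. Randomization is necessary: deterministic designs of linear size can be inconsistent in logistic regression, and for another classical link they need $p^{2-o(1)}$ runs where ours need $O(p)$. We also determine the cost of competing with the best design for the unknown parameter.

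## 1. Introduction

Many experiments have binary or count outcomes. Let $x_1,\dots,x_n$ be a pool of nonzero design points spanning $\mathbb R^p$. In a generalized linear model (GLM), each *run* at point $i$ returns an independent response

$$y\sim P_{\eta_i},\qquad \eta_i=x_i^\top\beta_0,\qquad \beta_0\in\Theta:=\{\beta:\max_i|x_i^\top\beta|\le B\},\tag{1}$$

where the family $\{P_\eta\}$ is known. A point may be run repeatedly. For example, $x_i$ may describe a chemical formulation and $y$ whether a specimen passes a stress test.

A *fractional design* is a vector $\pi\in\mathbb R_+^n$, with budget $|\pi|=\sum_i\pi_i$. If $\omega(\eta)$ is the Fisher information of $P_\eta$, the information of $\pi$ is

$$I(\pi;\beta_0)=\sum_i\pi_i\,\omega(\eta_i)\,x_ix_i^\top .\tag{2}$$

Designs are compared through $f(I(\pi;\beta_0))$. Allen-Zhu et al. (2017) call a positive criterion $f$ *regular* if it is convex, decreasing in the semidefinite order, and homogeneous of degree $-1$. The A-, D-, T-, E-, V- and G-criteria are examples. They round any fractional design to $k$ runs with loss $1+\varepsilon$ once $k\ge Cp/\varepsilon^2$, and they propose applying this to (2) with a pilot estimate of $\beta_0$.

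In a linear model, inverse information is the covariance of least squares. In a GLM it is only a limit as $k\to\infty$, and maximum likelihood can need $k\gg p^2$ to approach it. So it is unclear whether a design of size $O(p)$ delivers the accuracy for which it was optimized. Our main theorem shows that this accuracy can be delivered.

The *order* of a family measures its smoothness (Definition 2.1). Logistic, probit and Poisson regression have order 3. Constants $C,c>0$ depend only on the family and on $B$.

**Theorem 1.1.** *Let the family have order $s\in\{2,3\}$, and let $\pi$ be a fractional design with nonsingular information and budget $k\ge p$. There are a random design, drawn before any response is seen, and an estimator $\hat\beta$ such that for every $\beta_0\in\Theta$,*

$$\mathbb E\hat\beta=\beta_0,\qquad \operatorname{Cov}(\hat\beta)\preceq I(\pi;\beta_0)^{-1}.\tag{3}$$

1. *If $s=3$, the expected number of runs is at most $k+Cp$.*
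2. *If $s=2$, it is at most $k+C\sqrt{pk}$.*
3. *If $k\ge C$, either bound can be made a hard cap by adding $k^{4/5}$ runs. Then (3) is replaced by $\mathbb E(\hat\beta-\beta_0)(\hat\beta-\beta_0)^\top\preceq(1+Ck^{-1/5})\,I(\pi;\beta_0)^{-1}$.*

Three comments explain the statement.

- Apply it to $\pi$ scaled down slightly. With $k$ expected runs we get $f(\operatorname{Cov}(\hat\beta)^{-1})\le(1+\varepsilon)f(I(\pi;\beta_0))$ once $k\ge Cp/\varepsilon$ (order 3) or $k\ge Cp/\varepsilon^2$ (order 2). This holds for all regular $f$ and all $\beta_0$ simultaneously.
- Nothing is assumed about the size or conditioning of the pool. The design $\pi$ may be Bayesian, maximin, or optimal at a nominal parameter. The estimator is a fixed number of weighted least-squares fits.
- Expectations include the randomness of the design. The next theorem shows that this randomness cannot be removed.

**Theorem 1.2.** *Take binary responses, the pool $e_1,\dots,e_p$, $B=1$ and $k\ge p$. Let $\pi$ be uniform with budget $k$, and let $\theta$ be the average coordinate of $\beta_0$, so that (3) gives variance $O(1/k)$ for $\theta$.*

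1. *For the logistic link, any non-adaptive design admitting an estimator that satisfies (3) has expected size at least $k+cp$.*
2. *For the logistic link, fixed $\tau$ and large $p$, any deterministic design with $k\le\tau p$ runs and any estimator have $\sup_\Theta\mathbb E(\hat\theta-\theta)^2\ge c(\tau)>0$.*
3. *For the double-exponential link, fixed $\gamma>0$ and large $p$, any deterministic design with $k\le p^{2-\gamma}$ runs and any estimator have $\sup_\Theta\mathbb E(\hat\theta-\theta)^2\ge c(\gamma)\,p^{\gamma/2}/k$.*

One may also wish to compete with $\mathrm{OPT}(k)=\inf_{|\pi|=k}f(I(\pi;\beta_0))$, which depends on the unknown parameter. Call a regular $f$ a *risk criterion* if $V\mapsto f(V^{-1})$ is convex. This covers A, E, V, G and the variance of any contrast.

**Theorem 1.3.** *Let the family have order 2 or 3, let $f$ be a risk criterion, and let $k\ge p\log(nk)$. There is a sequential design of expected size at most $k+C\sqrt{pk}$, with an unbiased estimator, such that for every $\beta_0\in\Theta$,*

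$$f(\operatorname{Cov}(\hat\beta)^{-1})\le\Big(1+C\sqrt{p\log(nk)/k}\Big)\,\mathrm{OPT}(k).\tag{4}$$

*Conversely, for infinitely many $p$ there are a logistic pool with $B=2$ and $n=O(p^{3/2})$, and a contrast, with the following property. Let $f$ be the variance of that contrast and let $p\log p\le k\le p^3$. Every sequential procedure making at most $k$ runs has mean squared error at least $(1+c\sqrt{p\log p/k})\,\mathrm{OPT}(k)$ at some $\beta_0$.*

**Table 1.** Budgets at which the error is governed by Fisher information.

| | Model | Design | Budget | Guarantee |
|---|---|---|---|---|
| Allen-Zhu et al. (2017; 2021) | linear | deterministic | $p/\varepsilon^2$ | covariance within $1+\varepsilon$ |
| Dereziński et al. (2022) | linear | random | $p/\varepsilon$ | covariance within $1+\varepsilon$ |
| Jun et al. (2021) | logistic | deterministic | at least $p^2$ | confidence width up to a logarithm |
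| Lin et al. (2024) | smooth Z-estimation | i.i.d., light tails | $p^{3/2+o(1)}$ | asymptotic normality |
| **This paper** | GLM of order 3 | random | $p/\varepsilon$ | unbiased, covariance within $1+\varepsilon$ |
| **This paper** | GLM of order 2 | random | $p/\varepsilon^2$ | unbiased, covariance within $1+\varepsilon$ |

The idea of the proof is to repeat each sampled point a heavy-tailed number of times. Rare long batches remove the bias caused by nonlinearity. They are costly, so we first remove the linear and quadratic parts of the error using estimates pooled over all points. What remains is small enough that, at order 3, long batches use only $O(p)$ runs in total.

### 1.1. Notations

We write $\Sigma(\pi)=\sum_i\pi_ix_ix_i^\top$, $\omega_i=\omega(\eta_i)$ and $I(\pi)=I(\pi;\beta_0)$. To *clip* a number to an interval is to project it onto that interval. A function on an interval is *$(s,K)$-smooth* if it and its first $s-1$ derivatives are bounded by $K$, and the last of these is $K$-Lipschitz. If $\Sigma(\rho)$ is the identity, Cauchy–Schwarz gives

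$$\Big\|\sum_i\rho_ib_ix_i\Big\|^2\le\sum_i\rho_ib_i^2\qquad\text{for all }b\in\mathbb R^n.\tag{5}$$

### 1.2. Related work

Design by Fisher information in nonlinear models goes back to Chernoff (1953); see Ford et al. (1992) for binary responses. Allen-Zhu et al. (2021) extend the $p/\varepsilon^2$ rounding theorem to designs without replacement. In linear models, volume-rescaled sampling already gives the analogue of Theorem 1.1 with $p-1$ extra runs (Dereziński et al., 2022). Chaudhuri et al. (2015) analyze two-stage designs for maximum likelihood under the log-likelihood loss.

The difficulty in a GLM is bias. Portnoy (1988) showed that maximum likelihood can require $p^2/k\to0$. Lin et al. (2024) lower the exponent to $3/2$ with the jackknife. Sur and Candès (2019) treat $k\asymp p$ for Gaussian covariates. Chang and Kuchibhotla (2026) reach nearly linear dimension for precision matrices and linear projection parameters. All of these take the design as given.

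We borrow several tools.

- Randomly truncated telescoping sums are due to McLeish (2011) and Rhee and Glynn (2015). Blanchet and Glynn (2015) applied them to functions of a mean, obtaining finite variance at finite expected cost.
- Cross-fitting and quadratic bias corrections come from semiparametric statistics (Schick, 1986; Robins et al., 2008).
- Section 4 adapts the log-determinant barrier of Foster et al. (2020) and the induction of Simchi-Levi and Xu (2022).
- Section 5 uses moment matching as in Cai and Low (2011), and the vectors of DeVore (2007).

The new ingredient is a replication law and a pooled estimator that combine exact unbiasedness with the exact Fisher constant, in all directions, at an additive cost of $O(p)$.

## 2. Smooth families and the information identity

**Definition 2.1.** A family $\{P_\eta:|\eta|\le B\}$ has *order* $s\in\{2,3\}$ if the following hold for some $K\ge\max(1,B)$.

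1. It is differentiable in quadratic mean with score $\ell(\eta,y)$. The information $\omega(\eta)=\mathbb E_\eta\ell(\eta,y)^2$ is $K$-Lipschitz and lies in $[1/K,K]$.
2. The function $\psi(z,y)=\ell(z,y)/\omega(z)$ satisfies $\mathbb E_\eta(\psi(z,y)-\psi(\eta,y))^2\le K(z-\eta)^2$. For each $z$, the function $H_z(\eta)=\mathbb E_\eta\psi(z,y)$ is $(s,K)$-smooth.
3. Some statistic $t(y)$ has $\mathbb E_\eta t(y)^6\le K$, and its mean $\mu(\eta)$ is $(s,K)$-smooth with $\mu'\ge1/K$.

For Bernoulli, Poisson or Gaussian responses with mean $\mu(\eta)$, take $t(y)=y$. Then $\psi(z,y)=(y-\mu(z))/\mu'(z)$, so the order is that of the link. The double-exponential link, with $\mu(0)=1/2$ and $\mu'(\eta)=e^{-|\eta|}/2$, has order 2. Exponential families are not required: the Cauchy location family has order 3, with $t(y)=\mathbf 1[y>0]$.

**Fact 2.1** (Kiefer and Wolfowitz, 1960; Khachiyan, 1996). *One can find in polynomial time a fractional design $\kappa$ with $|\kappa|=1$ and $x_i^\top\Sigma(\kappa)^{-1}x_i\le2p$ for all $i$.*

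**Fact 2.2.** *Consider a non-adaptive random design of finite expected size, with total score $S=\sum_{\rm runs}\ell(\eta_i,y)x_i$. Let $U$ be a statistic with $\sup_\Theta\mathbb E_\beta U^2<\infty$. The derivative of $\mathbb E_\beta U$ at $\beta_0$, along any direction $g$ pointing into $\Theta$, is $\mathbb E[U\,g^\top S]$. In particular, if $\mathbb E_\beta U=a^\top\beta$ on $\Theta$, then $\mathbb E[US]=a$.*

*Proof.* Let $\phi_u$ be the root density of the experiment at $\beta_0+ug$. Given the design, the experiment is a finite product, so $(\phi_u-\phi_0)/u\to\frac12g^\top S\,\phi_0$ in $L^2$. By subadditivity of squared Hellinger distance, the conditional squared norm of this quotient is at most a constant times the number of runs. Dominated convergence gives the same limit unconditionally.

The functions $U\phi_u$ are bounded in $L^2$ and converge in measure, hence weakly, to $U\phi_0$. Now pass to the limit in $\int U(\phi_u+\phi_0)(\phi_u-\phi_0)/u$. The last claim follows because the admissible directions span $\mathbb R^p$. □

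The same argument for a single run gives $H_z(z)=0$ and $H_z'(z)=1$.

## 3. Unbiased estimation via random replication

### 3.1. Batches of random length

Fix a point with predictor $\eta$ and a parameter $\sigma\in(0,1/2]$. Later, $\sigma$ will be the accuracy to which the whole experiment determines $\eta$. Put

$$d=\lceil\log_2\sigma^{-2}\rceil,\qquad q_j=\max\big\{2^{-(s-1/2)j},\ 2^{-(s+1)\max(j,d)/2}\big\}\quad(j\ge0).\tag{6}$$

The sequence is nonincreasing, with $q_0=1$ and $q_j\le2^{-3j/2}$. For $j\ge d$ it equals $2^{-(s+1)j/2}$.

A *batch* draws $J$ with $\Pr(J\ge j)=q_j$ and performs levels $0,\dots,J$. Level $j$ consists of three groups of $2^j$ runs. Runs at levels below $d$ are *early*, and the others are *late*. Let $N$ and $N'$ count the early and late runs.

**Lemma 3.1.** *We have $3\le\mathbb EN\le C$, $\ \mathbb EN^2\le C\sigma^{s-3}$, $\ \mathbb EN'\le C\sigma^{s-1}$, and $\Pr(N+N'>r)\le Cr^{-3/2}$.*

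*Proof.* The first and last claims follow from $q_0=1$ and $q_j\le2^{-3j/2}$. Also,

$$\mathbb EN^2\le C\sum_{j<d}4^jq_j\le C\sum_{j<d}2^{(5/2-s)j}+C2^{(3-s)d/2}\le C2^{(3-s)d/2},$$

and $\mathbb EN'=3\sum_{j\ge d}2^{-(s-1)j/2}$. Finally, $2^d\asymp\sigma^{-2}$. □

Let $\mathcal M=\mu([-B,B])$ and $m=\mu(\eta)$. Let $u_j,v_j$ be the averages of $t(y)$ over the first two groups of level $j$. Let $w_j$ be the average over the third group, clipped to $\mathcal M$. For a function $F$ on $\mathcal M$ and $w\in\mathcal M$, define

$$T_w(u,v)=F(w)+F'(w)\Big(\frac{u+v}2-w\Big)+\frac{F''(w)}2(u-w)(v-w),$$

omitting the last term if $s=2$. This is affine in each argument, and $T_w(u,u)$ is the Taylor polynomial of $F$ at $w$.

Given a starting level $e\in\{0,d\}$ and a fixed $w\in\mathcal M$, set

$$Z(F,w,e)=\sum_{j=e}^J\frac{D_j}{q_j},\qquad D_j=T_{w_j}(u_j,v_j)-T_{w_{j-1}}(u_j,v_j),$$

where $w_{e-1}$ is read as $w$.

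**Lemma 3.2.** *If $F$ is $(s,C)$-smooth, then $Z=Z(F,w,e)$ satisfies*

$$\mathbb EZ=F(m)-T_w(m,m),\qquad \mathbb EZ^2\le Cq_e^{-1}\big(2^{-se}+|w-m|^{2s}\big).$$

*Proof.* Imagine that all levels are performed, independently of $J$. By Taylor's theorem, the coefficient of $(u-m)^l$ in $T_w(u,u)-T_m(u,u)$ is at most $C|w-m|^{s-l}$ in absolute value. Hence

$$|T_w(u,v)-T_m(u,v)|\le C(|w-m|+|u-m|+|v-m|)^s .$$

Each of $u_j-m$, $v_j-m$ and $w_j-m$ has $2s$-th moment at most $C2^{-sj}$. Therefore $\|D_j\|_{L^2}\le C2^{-sj/2}$, with an additional $C|w-m|^s$ when $j=e$.

Minkowski's inequality gives $\|Z\|_{L^2}\le\sum_{j\ge e}\|D_j\|_{L^2}/\sqrt{q_j}$. The ratio $2^{-sj}/q_j$ is always at most $2^{-j/2}$, and equals $2^{-(s-1)j/2}$ for $j\ge d$. Summing proves the second claim for both values of $e$.

The variables $u_j,v_j$ have mean $m$ and are independent of each other and of $w_j,w_{j-1}$. So $\mathbb ED_j=\mathbb ET_{w_j}(m,m)-\mathbb ET_{w_{j-1}}(m,m)$. The sum $\mathbb EZ=\sum_{j\ge e}\mathbb ED_j$ telescopes, and $\mathbb ET_{w_j}(m,m)\to F(m)$. □

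We use the lemma twice. First take $F=\mu^{-1}$ and $w=\mu(0)$. Then $G:=T_w(u_0,v_0)+Z(F,w,0)$ satisfies

$$\mathbb EG=\eta,\qquad\mathbb EG^2\le C.\tag{7}$$

Second, fix a guess $z\in[-B,B]$. Let $\chi(z)=-H_z''(z)/2$ if $s=3$, and $\chi(z)=0$ if $s=2$. Define $R_z$ by

$$\eta=z+H_z(\eta)+\chi(z)(\eta-z)^2+R_z(\eta).\tag{8}$$

Since $H_z(z)=0$ and $H_z'(z)=1$, the function $R_z$ and its first $s-1$ derivatives vanish at $z$. Thus $F=R_z\circ\mu^{-1}$ is $(s,C)$-smooth and has $T_{\mu(z)}\equiv0$. The statistic $Z_z:=Z(F,\mu(z),d)$ uses only late runs, and

$$\mathbb EZ_z=R_z(\eta),\qquad\mathbb EZ_z^2\le C\sigma^{s-1}\big(1+|\eta-z|^{2s}/\sigma^{2s}\big).\tag{9}$$

### 3.2. The design and the estimator

The design depends on a constant $A\ge1$, fixed in Section 3.3.

> **Algorithm 1: Random replication design**
>
> 1. Set $\pi^+=\pi+8A^2p\,\kappa$ and $\sigma_i^2=x_i^\top\Sigma(\pi^+)^{-1}x_i$.
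> 2. Set $\rho_i=\pi_i^+(1+2A\sigma_i^{s-1})$ and $\lambda_i=\rho_i/(9\bar N_i)$, where $\bar N_i$ is $\mathbb EN$ at parameter $\sigma_i$.
> 3. Form nine independent *folds*. In each fold, independently for each $i$, perform $\mathrm{Poisson}(\lambda_i)$ batches at $x_i$ with parameter $\sigma_i$.

Fact 2.1 gives $\sigma_i\le1/(2A)$, so $\pi^+\le\rho\le2\pi^+$. The expected number of early runs at $x_i$ is exactly $\rho_i$. Sums below range over $\rho_i>0$.

The estimator treats the four terms of (8) separately.

> **Algorithm 2: Unbiased estimator**
>
> 1. From each fold $r$, compute $\tilde\beta^{(r)}=\Sigma(\lambda)^{-1}\sum_{\rm batches}G\,x_i$ and $\tilde\eta_i^{(r)}=x_i^\top\tilde\beta^{(r)}$.
> 2. Let $z_i$ be the median of $\tilde\eta_i^{(1)},\dots,\tilde\eta_i^{(5)}$, clipped to $[-B,B]$.
> 3. Form the pseudo-responses
> $$Y_i=z_i+\chi(z_i)(\tilde\eta_i^{(6)}-z_i)(\tilde\eta_i^{(7)}-z_i)+\frac1{\lambda_i}\sum_{\substack{\text{batches at }i\\ \text{in fold }9}}\Big(\frac1{\bar N_i}\sum_{\text{early runs}}\psi(z_i,y)+Z_{z_i}\Big).$$
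> 4. Let $\tilde\omega_i$ be $\omega$ evaluated at $\tilde\eta_i^{(8)}$ clipped to $[-B,B]$. Put $\tilde I=\sum_i\rho_i\tilde\omega_ix_ix_i^\top$ and $\hat\beta^{(9)}=\tilde I^{-1}\sum_i\rho_i\tilde\omega_iY_ix_i$.
> 5. Output the average $\hat\beta$ of this estimate over the nine cyclic shifts of the folds.

Both algorithms take time polynomial in $n$ and the number of runs, given evaluations of the scalar functions involved.

### 3.3. Proof of Theorem 1.1

The algorithms commute with linear changes of coordinates. We therefore whiten the pool so that $\Sigma(\rho)$ is the identity, which gives $\|x_i\|\le\sigma_i$. The next three lemmas use only this and $\sigma_i\le1/2$, so their constants do not depend on $A$. Write $\Delta_i=\eta_i-z_i$.

**Lemma 3.3.** *Each $\tilde\beta^{(r)}$ is unbiased, with covariance at most $C\Sigma(\rho)^{-1}$. Moreover, $\mathbb E\Delta_i^6\le C\sigma_i^6$.*

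*Proof.* A sum of $\mathrm{Poisson}(\lambda)$ independent copies of $G$ has mean $\lambda\mathbb EG$ and variance $\lambda\mathbb EG^2$. Together with (7) and $\lambda_i\ge c\rho_i$, this gives the first claim.

In particular, each of the five independent errors $\tilde\eta_i^{(r)}-\eta_i$ has second moment at most $C\sigma_i^2$. At least three of them are at least $|\Delta_i|$ in absolute value. So $\Delta_i^6$ is at most the sum, over the ten triples, of the product of their squares. □

We compare $Y_i-\eta_i$ with the ideal noise

$$\Lambda_i=\frac9{\rho_i}\sum_{\text{early runs at }i\text{ in fold }9}\psi(\eta_i,y).$$

**Lemma 3.4.** *We have $\mathbb EY_i=\eta_i$. For every fixed $b\in\mathbb R^n$,*

$$\mathbb E\Big(\sum_i\rho_ib_i(Y_i-\eta_i-\Lambda_i)\Big)^2\le C\sum_i\rho_ib_i^2\sigma_i^{s-1},\tag{10}$$

$$\mathbb E\Big(\sum_i\rho_ib_i(Y_i-\eta_i)\Big)^2\le C\sum_i\rho_ib_i^2.\tag{11}$$

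*Proof.* Condition on $z=(z_i)$. Folds 6, 7 and 9 are independent, so $\mathbb E[Y_i\mid z]$ is the right side of (8), which is $\eta_i$. Write

$$Y_i-\eta_i-\Lambda_i=Q_i+W_i,\qquad Q_i=\chi(z_i)\big[(\tilde\eta_i^{(6)}-z_i)(\tilde\eta_i^{(7)}-z_i)-\Delta_i^2\big].$$

*The terms $W_i$.* Given $z$, these are independent and centered. Up to centering, $\lambda_iW_i$ is a Poisson sum whose summands are

$$\bar N_i^{-1}\sum_{\text{early runs}}\big(\psi(z_i,y)-\psi(\eta_i,y)\big)+Z_{z_i}.$$

By Definition 2.1, Lemma 3.1 and (9), a summand has conditional second moment at most

$$C\sigma_i^{s-3}\Delta_i^2+C\sigma_i^{s-1}\big(1+\Delta_i^{2s}/\sigma_i^{2s}\big).$$

Lemma 3.3 bounds the expectation of this by $C\sigma_i^{s-1}$. Hence $\mathbb EW_i^2\le C\sigma_i^{s-1}/\rho_i$, as (10) requires.

*The terms $Q_i$.* Put $\zeta=\tilde\beta^{(6)}-\beta_0$, $\zeta'=\tilde\beta^{(7)}-\beta_0$ and $b_i'=b_i\chi(z_i)$. Then

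$$\sum_i\rho_ib_iQ_i=g^\top(\zeta+\zeta')+\zeta^\top M\zeta',\qquad g=\sum_i\rho_ib_i'\Delta_ix_i,\quad M=\sum_i\rho_ib_i'x_ix_i^\top.$$

The vectors $\zeta,\zeta'$ are centered, have bounded covariance, and are independent of each other and of $z$. So the second moment is at most $C\,\mathbb E(\|g\|^2+\|M\|_F^2)$.

By (5) and Lemma 3.3, $\mathbb E\|g\|^2\le C\sum_i\rho_ib_i^2\sigma_i^2$. Using $2b_i'b_j'\le b_i'^2+b_j'^2$,

$$\|M\|_F^2=\sum_{i,j}\rho_i\rho_jb_i'b_j'(x_i^\top x_j)^2\le\sum_i\rho_ib_i'^2\|x_i\|^2\le C\sum_i\rho_ib_i^2\sigma_i^2 .$$

Since $\sigma_i^2\le\sigma_i^{s-1}$, this proves (10). The $\Lambda_i$ are independent and centered, with variances $9/(\rho_i\omega_i)$, so (11) follows. □

Fix $a\in\mathbb R^p$ and define

$$h=I(\rho)^{-1}a,\qquad\mathcal E=\sum_i\rho_i\omega_i\sigma_i^{s-1}(x_i^\top h)^2.$$

**Lemma 3.5.** *The estimator $\hat\beta$ is unbiased, and $\mathbb E\big(a^\top(\hat\beta-\beta_0)-h^\top S\big)^2\le C_1\mathcal E$, with $C_1$ independent of $A$.*

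*Proof.* Let $\tilde h=\tilde I^{-1}a$, $\tilde b_i=\tilde\omega_ix_i^\top\tilde h$ and $b_i=\omega_ix_i^\top h$. Then

$$a^\top(\hat\beta^{(9)}-\beta_0)=\sum_i\rho_i\tilde b_i(Y_i-\eta_i).$$

The vector $\tilde b$ is bounded and depends only on fold 8, which is independent of $Y$. This proves unbiasedness.

Since $\tilde h-h=\tilde I^{-1}(I(\rho)-\tilde I)h$, inequality (5) gives

$$\|\tilde h-h\|^2\le K^2\sum_i\rho_i(\tilde\omega_i-\omega_i)^2(x_i^\top h)^2 .$$

Also $\mathbb E(\tilde\omega_i-\omega_i)^2\le C\sigma_i^2$. Therefore $\mathbb E\sum_i\rho_i(\tilde b_i-b_i)^2\le C\mathcal E$.

Apply (11) to $\tilde b-b$, conditionally on fold 8, and apply (10) to $b$. It follows that $a^\top(\hat\beta^{(9)}-\beta_0)$ is within $C\sqrt{\mathcal E}$ in $L^2$ of $\sum_i\rho_ib_i\Lambda_i$. The latter is nine times the contribution of the early runs of fold 9 to $h^\top S$.

Averaging over the shifts yields the contribution of all early runs. By Lemma 3.1, the contribution of the late runs to $h^\top S$ has second moment at most $C\mathcal E$. □

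*Proof of (3).* Set $A=\max(1,C_1)$ and $U=a^\top(\hat\beta-\beta_0)$. Lemma 3.5 bounds the second moment of $a^\top\hat\beta$ uniformly on $\Theta$. So Fact 2.2 applies, and $\mathbb E[U\,h^\top S]=a^\top h$. Also $\mathbb E(h^\top S)^2\ge h^\top I(\rho)h=a^\top h$. Hence

$$\mathbb EU^2=\mathbb E(U-h^\top S)^2+2a^\top h-\mathbb E(h^\top S)^2\le a^\top h+A\mathcal E .$$

By construction, $A\rho_i\sigma_i^{s-1}\le2A\pi_i^+\sigma_i^{s-1}\le\rho_i-\pi_i$. Thus $A\mathcal E\le h^\top(I(\rho)-I(\pi))h$, and

$$\mathbb EU^2\le2a^\top h-h^\top I(\pi)h\le a^\top I(\pi)^{-1}a.\qquad\square$$

*Proof of the size bounds.* By Lemma 3.1, the expected size is at most

$$\sum_i\rho_i(1+C\sigma_i^{s-1})\le k+Cp+C\sum_i\pi_i^+\sigma_i^{s-1}.$$

We have $\sum_i\pi_i^+\sigma_i^2=p$, which proves part 1. Cauchy–Schwarz gives $\sum_i\pi_i^+\sigma_i\le\sqrt{p|\pi^+|}$, which proves part 2.

For part 3, some batch is longer than $r$ with probability at most $Ckr^{-3/2}$. The total length of the other batches has variance at most $Ck\sqrt r$. By Chebyshev's inequality,

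$$\Pr(\text{size}>\mathbb E\,\text{size}+r)\le Ckr^{-3/2}.\tag{12}$$

Take $r=k^{4/5}$, and redraw the design until it meets the cap, before performing any run. This multiplies the expectation of any nonnegative variable by at most $1+Ck^{-1/5}$. □

## 4. Extension to unknown optimal designs

We prove (4). Scale $f$ so that $\inf_{|\pi|=1}f(\Sigma(\pi))=1$. The substitution $\xi_i=\pi_i\omega_i$ moves the unknown parameter from the criterion into a linear cost. Define the known convex set

$$\Xi=\{\xi\ge0:\ \Sigma(\xi)\succ0,\ f(\Sigma(\xi))\le1,\ |\xi|\le2K^2\}.$$

By homogeneity, $\mathrm{OPT}(1)=\inf_\Xi\sum_i\xi_i/\omega_i\in[1/K,K]$. The bound on $|\xi|$ excludes only points of cost above $2K$. Let $r(\xi)=\sum_i\xi_i/\omega_i-\mathrm{OPT}(1)$.

**The procedure.** Put $L=\max(1,\log(nk))$. Use rounds with doubling budgets $k_t$, where $\sum_tk_t=k$ and $pL\le k_1\le3pL$. Let $\varepsilon_t=A'\sqrt{pL/k_t}$ for a large constant $A'$.

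Round $t$ starts with estimates $c_i\in[1/K,K]$ of $1/\omega_i$ and widths $e_i\in[0,K]$. Initially $c_i=1$ and $e_i=K$. It computes

$$\xi_t=\arg\min_{\xi\in\Xi}\Big\{\sum_ic_i\xi_i-\frac{\varepsilon_t}p\log\det\Sigma(\xi)\Big\},\qquad\pi_{t,i}=\frac{k_t\,\xi_{t,i}(c_i+e_i)}{\sum_j\xi_{t,j}(c_j+e_j)} .$$

It then applies Theorem 1.1 to $\pi_t$ and obtains $\hat\beta_t$. The final estimate is $\hat\beta=\sum_t(k_t/k)\hat\beta_t$. The overheads sum to at most $C\sqrt{pk}$.

Always $\pi_t\ge ck_t\xi_t$. To update the estimates, split the batches of one fold at random into $\lceil CL\rceil$ groups. By Poisson thinning and the proof of Lemma 3.3, these give independent unbiased estimates of $\beta_0$, each with covariance at most $CL\,\Sigma(\xi_t)^{-1}/k_t$. Let the new $c_i$ be $1/\omega$ at the clipped median of their predictions at $x_i$, and set

$$e_i=\min\Big\{K,\ C\sqrt{L\,x_i^\top\Sigma(\xi_t)^{-1}x_i/k_t}\Big\}.$$

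By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/k$ we have $|c_i-1/\omega_i|\le e_i$ for all points and rounds.

**Lemma 4.1.** *On this event, $f(I(\pi_t))\le(\mathrm{OPT}(1)+14\varepsilon_t)/k_t$ for all $t$.*

*Proof.* Let $E_t(\xi)=\sum_i\xi_ie_i$, using the widths of round $t$. Let $V_t(\xi)=\operatorname{tr}(\Sigma(\xi_t)^{-1}\Sigma(\xi))/p$. Cauchy–Schwarz gives $E_{t+1}(\xi)\le(C_2/A')\,\varepsilon_{t+1}\sqrt{V_t(\xi)}$, with $C_2$ independent of $A'$. We show by induction that

$$E_t(\xi)\le\varepsilon_t+r(\xi)/2\qquad(\xi\in\Xi).\tag{13}$$

For $t=1$ this holds when $A'$ is large, because $E_1\le2K^3$. Given (13), first-order optimality of $\xi_t$ yields

$$\varepsilon_tV_t(\xi)\le\varepsilon_t+r(\xi)-r(\xi_t)+E_t(\xi)+E_t(\xi_t)\le3\varepsilon_t+\tfrac32r(\xi)-\tfrac12r(\xi_t).\tag{14}$$

So $\sqrt{V_t(\xi)}\le(1+V_t(\xi))/2\le2+r(\xi)/\varepsilon_t$. This proves (13) for $t+1$ if $A'\ge2C_2$.

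Letting $r(\xi)\to0$ in (14) gives $r(\xi_t)\le6\varepsilon_t$, and then $E_t(\xi_t)\le4\varepsilon_t$. The denominator defining $\pi_t$ is therefore at most $\mathrm{OPT}(1)+14\varepsilon_t$. The lemma follows from $(c_i+e_i)\omega_i\ge1$ and $f(\Sigma(\xi_t))\le1$. □

*Proof of (4).* The errors $\hat\beta_t-\beta_0$ are martingale differences. Hence $\hat\beta$ is unbiased, and

$$\operatorname{Cov}(\hat\beta)\preceq\sum_t(k_t/k)^2\,\mathbb E\,I(\pi_t)^{-1}.$$

Outside the event of Lemma 4.1 we still have $f(I(\pi_t))\le C/k_t$. Since $V\mapsto f(V^{-1})$ is increasing, convex and homogeneous of degree one,

$$f(\operatorname{Cov}(\hat\beta)^{-1})\le\sum_t\frac{k_t}{k^2}\Big(\mathrm{OPT}(1)+14\varepsilon_t+\frac Ck\Big)\le\Big(1+C\sqrt{pL/k}\Big)\mathrm{OPT}(k).\qquad\square$$

**Hard caps.** Redraw the design of round $t$ until it is at most $k^{4/5}(k_t/k)^{1/3}$ above its expected size. These allowances sum to $O(k^{4/5})$, and by (12) the rejection probabilities sum to $O(k^{-1/5})$. So (4) holds under a hard cap for the mean squared error matrix, with an added term $Ck^{-1/5}$. This matches the lower bound of Theorem 1.3 for $Cp\log p\le k\le p^{5/3}$.

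**Other regular criteria.** Suppose $k\ge CpL/\varepsilon^3$. A first round with design $\varepsilon k\,\kappa$, followed by the median estimate above, finds every $\omega_i$ within a factor $1\pm\varepsilon$ with probability at least $1-1/k$. Apply Theorem 1.1 to the best design for these weights. Conditionally on a successful first round, the covariance is within $1+O(\varepsilon)$ of optimal for the chosen regular criterion, including D and T.

## 5. Lower bounds

### 5.1. The overhead

*Proof of Theorem 1.2, part 1.* Let $\tau=k/p$. Vary one coordinate $\eta$ of $\beta_0$ and hold the others at zero. Let $\hat\eta$ be its estimate, $r$ its number of runs, $\bar r=\mathbb Er$, and $Y$ its number of successes. It suffices to show $\bar r\ge\tau+c$, so assume $\bar r\le2\tau$.

Put $L_\eta=\eta+(Y-r\mu(\eta))/(\bar r\omega(\eta))$, where $1/\omega(\eta)=2+2\cosh\eta\le6$. Fact 2.2 and (3) give $\bar r\ge\tau$ and

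$$\mathbb E_\eta(\hat\eta-L_\eta)^2=\operatorname{Var}_\eta\hat\eta-\frac1{\bar r\omega(\eta)}\le\frac{6(\bar r-\tau)}{\tau^2}.$$

Take $\eta=1/2$ and $\eta'=\eta+\delta$, where $\delta=c_0/\sqrt\tau$ and $c_0$ is small. Let $W=L_{\eta'}-L_\eta$, and let $\mathbb P_\eta$ be the law of the experiment. By the triangle inequality and Cauchy–Schwarz,

$$\int|W|\sqrt{d\mathbb P_\eta\,d\mathbb P_{\eta'}}\le2\sqrt{6(\bar r-\tau)}\,/\,\tau.\tag{15}$$

Condition on a design with $r\le2\bar r$; such designs have probability at least $1/2$. The geometric mean of the two laws is then at least $e^{-r\delta^2/32}\ge1/2$ times the law at the midpoint $\eta+\delta/2$. Under the midpoint law, $W$ is affine in the binomial variable $Y$. Its slope is at least $\delta/\bar r$, and its mean is $\delta\,[1-(r/\bar r)(1+O(\delta))]$.

If $r\le\bar r/2$, the mean gives $\mathbb E|W|\ge\delta/4$. Otherwise the binomial fluctuation gives $\mathbb E|W|\ge c\delta\sqrt r/\bar r$. Both are at least $c/\tau$, so (15) implies $\bar r-\tau\ge c$. □

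### 5.2. Deterministic designs

*Proof of Theorem 1.2, parts 2 and 3.* If $k\le\tau p$, at least half the coordinates receive at most $2\tau$ runs. Call them *light*, and set the others to zero. Give the light coordinates success probabilities $\frac12+u$, with $u$ drawn independently from one of two priors on $[-w,w]$. The corresponding coefficient is $\Gamma(u)=\mu^{-1}(\frac12+u)$.

Suppose the priors have equal moments up to order $D$. Code $r$ responses as signs $y_l$. Their density relative to the uniform law is $\prod_l(1+2uy_l)$. Expanding in the Walsh basis shows that the two mixtures have $L^1$ distance at most

$$2\Big(\sum_{l>D}\binom rl(2w)^{2l}\Big)^{1/2}.\tag{16}$$

By Hahn–Banach, such priors can be chosen to give different means to any continuous function that is not a polynomial of degree at most $D$.

For the logistic link, take $w=1/5$, $D=\lceil2\tau\rceil$, and priors that separate $\Gamma$. The two laws of the data coincide. The two prior means of $\theta$ differ by $c(\tau)$, while its prior standard deviation is $O(p^{-1/2})$. Part 2 follows by comparing the two Bayes risks.

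For the double-exponential link, $\Gamma(u)=2u+2u|u|+O(|u|^3)$. Take $\tau=k/p$, $w=\tau^{-1/2}p^{-\gamma/8}$ and $D=\lceil8/\gamma\rceil$. Rescale fixed priors on $[-1,1]$ that separate $u|u|$. Then (16) is $o(1/p)$, so the two laws of the data have total variation distance $o(1)$.

The prior means of $\theta$ differ by at least $c(\gamma)w^2$. Its standard deviation is $O(w/\sqrt p)=o(w^2)$, because $\tau\le p^{1-\gamma}$. So the worst-case mean squared error is at least $c(\gamma)w^4$. Finally, $kw^4=p^{1-\gamma/2}/\tau\ge p^{\gamma/2}$. □

### 5.3. The price of not knowing the parameter

*Proof of the lower bound in Theorem 1.3.* Let $q$ be a large prime. For each of the $q^3$ polynomials of degree at most two over $\mathbb F_q$, let $u_j\in\mathbb R^{q^2}$ be the indicator of its graph, scaled to unit length. Then $0\le u_j^\top u_l\le2/q$ for $j\ne l$.

Take the pool $x_{j,\pm}=(\pm1,1,u_j)$, viewed in its span. Its dimension satisfies $q(q-1)\le p\le q^2+2$. Indeed, differences of parallel lines span $q-1$ dimensions for each slope, and different slopes give orthogonal spaces.

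Put $\varepsilon=c_0\sqrt{q^2\log q/k}$ with $c_0$ small, and consider

$$\eta_{j,\pm}=1-\varepsilon\,u_j^\top u_{j^*}\pm\theta .$$

The target contrast is $\theta$. Give it the cosine-squared prior on $[-\varepsilon/20,\varepsilon/20]$, whose Fisher information is $O(\varepsilon^{-2})$. Let $\mathbb P_{j^*}$ be the joint law of $\theta$ and the experiment, and let $\mathbb P_0$ be the law when $\eta_{j,\pm}=1\pm\theta$.

Let $\mathcal A_j$ be the event that the pair $x_{j,\pm}$ receives more than $k/q^2$ runs. At most $q^2$ of these events occur together, so we can choose $j^*$ with $\mathbb P_0(\mathcal A_{j^*})\le1/q$.

Stop the experiment just before a run that would cause $\mathcal A_{j^*}$. Bernoulli laws with logits $\eta,\eta'$ have divergence at most $(\eta-\eta')^2/8$. So the stopped laws satisfy

$$\mathrm{KL}(\mathbb P_{j^*}\|\mathbb P_0)\le\tfrac18\big(k(2\varepsilon/q)^2+k\varepsilon^2/q^2\big)\le c_0^2\log q .$$

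Data processing gives $\mathbb P_{j^*}(\mathcal A_{j^*})\le c_0^2+\log2/\log q\le1/5$. The pair $j^*$ therefore receives at most $k/4$ runs in expectation.

Let $\alpha_0=\omega(1)$ and $\alpha_1=-\omega'(1)>0$. The expected information about $\theta$ is at most $k(\alpha_0+\alpha_1\varepsilon/3+O(\varepsilon^2))$. Since $k\le p^3$, the prior information is $o(k\varepsilon)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of these two informations, and hence by

$$\frac1{k(\alpha_0+\alpha_1\varepsilon/2)}.$$

Splitting the budget equally between $x_{j^*,+}$ and $x_{j^*,-}$, with vanishing mass elsewhere, gives $\mathrm{OPT}(k)\le1/(k(\alpha_0+0.9\alpha_1\varepsilon))$ for every $\theta$ in the support. The ratio is at least $1+c\varepsilon$. □

## 6. Concluding remarks and open questions

For smooth GLMs, the covariance promised by any fractional design is achieved in finite samples with $O(p)$ additional expected runs, and this order is optimal. Linear budgets therefore carry over from linear models to GLMs, provided the design is randomized. Finding the best design for the unknown parameter can cost a further logarithmic factor.

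Our constants depend on the range $B$, exponentially so for the logistic link, although they multiply only the overhead. It would be useful to replace this dependence by the information at the points actually used. We have also not shown that the overhead $\sqrt{pk}$ is optimal for families of order 2.

Finally, the method needs replication. Without replacement, Theorem 1.2 rules out a general analogue, since a pool with $n=k$ leaves nothing to randomize. Which larger pools can imitate replication remains open.
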